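\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\def\va{{\bm a}}\def\vb{{\bm b}}\def\vc{{\bm c}}\def\vd{{\bm d}}
\def\ve{{\bm e}}\def\vf{{\bm f}}\def\vg{{\bm g}}\def\vh{{\bm h}}
\def\vp{{\bm p}}\def\vs{{\bm s}}\def\vu{{\bm u}}\def\vv{{\bm v}}
\def\vx{{\bm x}}\def\vy{{\bm y}}\def\vz{{\bm z}}\def\vl{{\bm\ell}}
\def\vD{{\bm\Delta}}
\def\mA{{\bm A}}\def\mB{{\bm B}}\def\mD{{\bm D}}\def\mE{{\bm E}}
\def\mF{{\bm F}}\def\mG{{\bm G}}\def\mH{{\bm H}}\def\mI{{\bm I}}
\def\mJ{{\bm J}}\def\mL{{\bm L}}\def\mP{{\bm P}}\def\mR{{\bm R}}
\def\mT{{\bm T}}\def\mX{{\bm X}}\def\mY{{\bm Y}}
\def\RR{\mathbb{R}}\def\cO{\mathcal{O}}\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}\def\cS{\mathcal{S}}\def\cW{\mathcal{W}}
\def\dist{\mathrm{dist}}
\def\AAA{\texttt{AAA}}\def\RAA{\texttt{RAA}}
\newcommand{\norm}[1]{\left\|#1\right\|}

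\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{assume}[thm]{Assumption}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\begin{document}
\title{Anderson Acceleration Without Differentiability:\\ An Asymptotically Optimal Order for\\ Nondegenerate Tame Semismooth Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ye, Lin, Chang and Zhang obtained $n$-step super quadratic convergence for a restart-free variant of Anderson acceleration on $n$ smooth equations, and suggested that it extends to semismooth equations. We show that their method may converge only linearly on a piecewise linear contraction. We then recover the rate by steering classical Anderson acceleration toward the solution along a fixed ray, using one function value and $\cO(n^2)$ operations per step.

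Suppose that the equation is strongly semismooth at the solution, and that its directional derivative there is semialgebraic (tame) and has a range with nonempty interior (nondegenerate). For an open set of rays, the method converges locally with order $\rho$, where $\rho^{n+1}=\rho^n+1/4$. This is $n$-step super quadratic for $n\ge5$. A safeguarded version converges globally for such equations when they come from a nonexpansive map with a unique fixed point and a local error bound. Its efficiency $\ln\rho=(1-o(1))\ln n/n$ is asymptotically optimal among deterministic methods, even those that use Jacobian products. Without tameness, no such method can guarantee an order above $2^{1/n}$.

Finally, for subanalytic nonexpansive maps we remove nondegeneracy altogether. A restarted derivative-free method converges doubly exponentially, with a problem-dependent order, whenever a fixed point exists. All results are in exact arithmetic.
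\end{abstract}

\section{Introduction}

We consider the system
\begin{equation}\label{eq:prob}
\mF(\vx)=\bm 0,
\end{equation}
where $n\ge2$ and $\mF:\RR^n\to\RR^n$ is locally Lipschitz but need not be differentiable at the solution $\vx_*$. The main examples are the residuals $\mF(\vx)=\vx-\mG(\vx)$ of proximal gradient and Douglas--Rachford iterations for sparse regression, low-rank recovery and semidefinite programming \cite{xiao,zhang}. These residuals are typically nondifferentiable at $\vx_*$ when strict complementarity fails. Anderson acceleration \cite{anderson} is attractive for them because it needs only values of $\mG$.

For smooth equations, fast rates are known. With depth $n$, Anderson acceleration is the sequential secant method \cite{wolfe,fang}. Its R-order is at least the positive root of $t^{n+1}=t^n+1$, provided that the iterates stay uniformly in general position \cite{ortega}. This root is $1+(1-o(1))\ln n/n$. Loss of general position is usually handled by restarts or extra evaluations \cite{gayschnabel,gragg,chupin}. Griewank, Schlenkrich and Walther \cite{gsw} reached the same order without that hypothesis by using adjoint products. Ye, Lin, Chang and Zhang \cite{ye} introduced Adjusted Anderson Acceleration (\AAA), which uses products with the Jacobian and its transpose, and proved explicit $n$-step super quadratic rates without restart. A recent BFGS method based on extreme eigenpairs converges doubly exponentially from any starting point \cite{kumada}.

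Much less is known at a nondifferentiable solution. Superlinear rates for black-box Broyden updates assume differentiability at $\vx_*$ \cite{ip,supermann}. Other quasi-Newton methods need an explicit splitting of $\mF$ into smooth and nonsmooth parts \cite{sunhan,mannel}. The analyses of nonsmooth Anderson acceleration in \cite{zhang,bck,bianli} give convergence or linear rates. The semismooth Newton method \cite{qisun} and its secant and bundle relatives \cite{potra,davis} are superlinear, but they rebuild their linear model at every step. If each function value and each Jacobian--vector product counts as one query, Newton's method has order $2^{1/(n+1)}$ per query. It therefore needs about $\log_2 n$ times as many queries as the secant method needs in the smooth case.

Ye et al.\ end their analysis with the belief that \AAA\ also applies to semismooth equations, and they support it with an elastic net experiment. This raises the question studied here: \emph{does the fast rate of restart-free Anderson acceleration survive when there is no Jacobian at the solution to be learned?} We answer it as follows.
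\begin{enumerate}
\item For \AAA\ itself it does not. The greedy and random versions both converge only linearly on a piecewise linear contraction (Proposition~\ref{prop:fail}).
\item It does for a new method, Ray-guided Anderson Acceleration (\RAA), which uses one function value per step and no restart. We assume that $\mF$ is strongly semismooth at $\vx_*$ and that its directional derivative there is semialgebraic, with a range that has nonempty interior. Piecewise smoothness is not needed, so the semidefinite cone is covered. For an open set of rays the local order $\rho$ solves $\rho^{n+1}=\rho^n+1/4$. Thus $n+1$ steps eventually multiply the number of correct digits by $\Omega(n/\ln n)$ (Theorem~\ref{thm:main}). For nonexpansive $\mG$ with a unique fixed point and a local error bound, a safeguard makes the convergence global (Theorem~\ref{thm:global}).
\item On this class, the number of queries is optimal among deterministic methods up to a factor that tends to $1$ as $n\to\infty$. If the semialgebraicity assumption is dropped, Newton's method is optimal in the same sense (Theorem~\ref{thm:lower}).
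\item If $\mG$ is nonexpansive and subanalytic and has a fixed point, a restarted derivative-free method has some R-order greater than one (Theorem~\ref{thm:deg}). Uniqueness, a linear error bound and nonsingular generalized Jacobians are not required.
\end{enumerate}

Several ingredients have precedents. Differentiating a directional derivative is the idea of Nesterov's lexicographic differentiation \cite{nesterov}. Approaching a root along a good direction appears in Griewank's study of Newton's method at singularities \cite{starlike}. Smoothing Newton methods \cite{qsz} also avoid kinks by means of a vanishing parameter, but they need a formula for $\mF$. Our fourth result adapts the power series endgame of Morgan, Sommese and Wampler \cite{msw}; see \cite{basu} for related reparametrizations of the central path. The lower bounds use a resisting oracle \cite{ny}.

\section{Preliminaries}

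\subsection{Notation}

The symbol $\norm{\cdot}$ is the Euclidean or spectral norm, $\ve_i$ is the $i$-th coordinate vector, and $(t)_+=\max\{t,0\}$. We write $\mathrm D\mF$ for the derivative and $\partial\mF$ for Clarke's generalized Jacobian. A map is \emph{semialgebraic} or \emph{subanalytic} if its graph is. For a sequence $\vx_k\to\vx_*$ we put $r_k=\norm{\vx_k-\vx_*}$.

\begin{defn}
The sequence has \emph{order} $\rho$ if $\ln r_{k+1}/\ln r_k\to\rho$. It has \emph{R-order at least} $\rho$ if $r_k\le C\exp(-c\rho^k)$ for some $C,c>0$. Following \cite{ye}, it is \emph{$n$-step super quadratically convergent} if $r_{k+n+1}/r_k^2\to0$.
\end{defn}

\subsection{Two Assumptions}

\begin{assume}\label{ass:semi}
$\mF$ is Lipschitz near its zero $\vx_*$, the directional derivative $\mH(\vy)=\lim_{t\downarrow0}\mF(\vx_*+t\vy)/t$ exists for all $\vy$, and for some $\gamma\in(0,1]$,
\[
\mF(\vx_*+\vy)=\mH(\vy)+\cO(\norm{\vy}^{1+\gamma})\qquad\text{as }\vy\to\bm0 .
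\]
\end{assume}

The map $\mH$ is then Lipschitz and positively homogeneous. Recall that $\mF$ is semismooth of order $\gamma$ at $\vx_*$ if $\mF(\vx)-\mJ(\vx-\vx_*)=\cO(\norm{\vx-\vx_*}^{1+\gamma})$ uniformly over the matrices $\mJ\in\partial\mF(\vx)$. It is \emph{strongly} semismooth if $\gamma=1$. This property implies Assumption~\ref{ass:semi}: the function $t\mapsto\mF(\vx_*+t\vy)/t$ has derivative $\cO(t^{\gamma-1}\norm{\vy}^{1+\gamma})$ almost everywhere, and we integrate over $(0,1]$.

\begin{assume}\label{ass:tame}
$\mH$ is semialgebraic (tameness), and $\mH(\RR^n)$ has nonempty interior (nondegeneracy).
\end{assume}

If $\mF$ is differentiable at $\vx_*$, Assumption~\ref{ass:tame} just says that $\mathrm D\mF(\vx_*)$ is nonsingular. The hypotheses of \cite{ye} therefore imply both assumptions with $\gamma=1$.

Only $\mH$ has to be semialgebraic. Let $\mF$ be composed of maps with locally Lipschitz Jacobians and of strongly semismooth semialgebraic maps. By the chain rule, $\mF$ is strongly semismooth and $\mH$ is semialgebraic. Admissible building blocks include soft thresholding, projections onto polyhedra and onto the semidefinite cone, and the Fischer--Burmeister function \cite{fp,sunsun}. Moreover, every locally Lipschitz semialgebraic map is semismooth of some order $\gamma>0$ at any given point \cite{bdl}.

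\subsection{Anderson Acceleration and Its Adjusted Variant}

\paragraph{Anderson acceleration.} With depth $n$, the method extrapolates to
\begin{equation}\label{eq:aa}
\vz_{k+1}=\sum_{i=k-n}^k\alpha_i\big(\vx_i-\mF(\vx_i)\big),
\end{equation}
where the coefficients sum to one and minimize $\norm{\sum_i\alpha_i\mF(\vx_i)}$. If the square linear system
\begin{equation}\label{eq:sys}
\sum_{i=k-n}^k\alpha_i\mF(\vx_i)=\bm0,\qquad\sum_{i=k-n}^k\alpha_i=1
\end{equation}
is nonsingular, its solution is the unique minimizer and $\vz_{k+1}=\sum_i\alpha_i\vx_i$. The classical method sets $\vx_{k+1}=\vz_{k+1}$.

\paragraph{The adjusted method.} With $\mJ_k\in\partial\mF(\vx_k)$ and $\mR_k=\mJ_k-\mB_k$, the iteration \AAA\ of \cite{ye} reads
\begin{equation}\label{eq:aaa}
\vx_{k+1}=\vx_k-\mB_k^{-1}\mF(\vx_k),\qquad
\mB_{k+1}=\mB_k+\frac{\mR_k\vs_k(\mR_k\vs_k)^\top}{\norm{\mR_k\vs_k}^2}\mR_k ,
\end{equation}
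with $\mB_{k+1}=\mB_k$ if $\mR_k\vs_k=\bm0$. The greedy version takes a coordinate vector $\vs_k$ that maximizes $\norm{\mR_k\vs_k}$. The random version takes a standard Gaussian vector.

\section{Semismooth Equations From the Perspective of a Ray}

Near a nondifferentiable solution, the Jacobian at $\vx$ depends on the direction of $\vx-\vx_*$. We first show that a changing direction can destroy the rate of \AAA. We then show that $\mF$ is almost linear when the direction is held nearly fixed.

\subsection{Linear Convergence of the Adjusted Method}

\begin{prop}\label{prop:fail}
For every $n\ge2$ and $0<\varepsilon<1/6$ there is a piecewise linear map $\mG$ with $\mG(\bm0)=\bm0$ and Lipschitz constant $\cO(\varepsilon)$ for which $\mF=\mI-\mG$ has the following property. From $\mB_0=\mI\in\partial\mF(\bm0)$ and any $\vx_0=r\ve_1$ with $r\ne0$, greedy \AAA, and almost surely random \AAA, satisfy
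\[
\vx_{k+3}=-\frac{2\varepsilon^3}{(1-\varepsilon)(1-2\varepsilon)}\,\vx_k\ne\bm0\qquad\text{for all }k\ge0 .
\]
\end{prop}

\begin{proof}
It suffices to treat $n=2$ and let the other components of $\mG$ be zero. Put $\vp_0=(0,0)$, $\vp_1=(1,1)$ and $\vp_2=(2,0)$. Let $\vp(t)$ equal $\vp_0$ for $t\le-2/3$, $\vp_1$ for $|t|\le1/3$, and $\vp_2$ for $t\ge2/3$, with linear interpolation in between. Define $\mG(a,b)=\varepsilon a\,\vp(b/a)$ and $\mG(0,b)=\bm0$. This map is continuous and is linear on each of finitely many sectors. In the region where $\vp=\vp_i$, the Jacobian of $\mF$ is $\mA_i=\mI-\varepsilon\vp_i\ve_1^\top$.

Read indices modulo $3$. Suppose that $\vx_k$ is interior to region $i$ and $\mB_k=\mA_{i-1}$. Then $\mR_k$ has rank one, and $\mR_k\vs_k\ne\bm0$ for the greedy choice and for almost every Gaussian vector. So Eq.~\eqref{eq:aaa} gives
\[
\mB_{k+1}=\mA_i,\qquad\vx_{k+1}=\varepsilon(\ve_1^\top\vx_k)\,\mA_{i-1}^{-1}(\vp_i-\vp_{i-1}).
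\]
Starting in region $1$ with $\mB_0=\mA_0$, we obtain
\[
\vx_1=\varepsilon r(1,1),\qquad
\vx_2=\frac{\varepsilon^2r}{1-\varepsilon}(1,2\varepsilon-1),\qquad
\vx_3=\frac{-2\varepsilon^3r}{(1-\varepsilon)(1-2\varepsilon)}(1,0).
\]
These points are interior to regions $2$, $0$ and $1$, and $\mB_3=\mB_0$. Hence the pattern repeats.
\end{proof}

Every update in this example recovers the current Jacobian exactly, but the next iterate lies in a different sector. There is no conflict with the theorems of \cite{ye}, which assume differentiability.

\subsection{Regular Directions}

\begin{defn}\label{def:reg}
Let $K\ge1$. A unit vector $\vv$ is \emph{$K$-regular} if there is a nonsingular matrix $\mA$ such that
\begin{equation}\label{eq:reg}
\norm{\mA^{-1}\mF(\vx_*+\lambda\vv+\vh)-(\lambda\vv+\vh)}\le K\left(\frac{\norm{\vh}^2}{\lambda}+\lambda^{1+\gamma}\right)
\end{equation}
whenever $0<\lambda\le1/K$ and $\norm{\vh}\le\lambda/K$.
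\end{defn}

\begin{prop}\label{prop:reg}
Let Assumption~\ref{ass:semi} hold and let $\mH$ be semialgebraic.
\begin{enumerate}
\item If $\mH(\RR^n)$ has nonempty interior, then for some $K$ the $K$-regular vectors contain a nonempty open subset of the unit sphere.
\item If $\norm{\mF(\vx)-\mF(\vx')}\ge c\norm{\vx-\vx'}$ near $\vx_*$ for some $c>0$, then Assumption~\ref{ass:tame} holds, and almost every unit vector is $K$-regular for some $K$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $\Omega$ be the largest open set on which $\mH$ is $C^2$. It is a cone, and its complement is a null set by Lemma~\ref{lem:tame}. Suppose that $\vv_0\in\Omega$ is a unit vector with $\mathrm D\mH(\vv_0)$ nonsingular. For unit $\vv$ near $\vv_0$ put $\mA=\mathrm D\mH(\vv)$. Homogeneity gives $\mA\vv=\mH(\vv)$. For small $\norm{\vh}/\lambda$, Taylor's formula therefore gives
\[
\mH(\lambda\vv+\vh)=\lambda\mH(\vv+\vh/\lambda)=\mA(\lambda\vv+\vh)+\cO(\norm{\vh}^2/\lambda),
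\]
uniformly in $\vv$. Together with Assumption~\ref{ass:semi}, this proves Eq.~\eqref{eq:reg} with one $K$ for all unit $\vv$ near $\vv_0$.

In the first case such a $\vv_0$ exists. Otherwise $\mH(\Omega)$ would be null by Sard's theorem, and the image of the complement of $\Omega$ is null because $\mH$ is Lipschitz. In the second case $\mH$ inherits the lower Lipschitz bound. Then $\mathrm D\mH$ is nonsingular throughout $\Omega$, and $\mH(\Omega)$ is open.
\end{proof}

The second case covers residuals of contractions, strongly monotone maps, and solutions at which every matrix in $\partial\mF(\vx_*)$ is nonsingular \cite{fp}.

\section{Anderson Acceleration Along a Ray}

We now describe the method and prove its local rate. We then globalize it and treat degenerate solutions.

\subsection{Algorithm Description}

We want the iterates to approach $\vx_*$ along the ray $\vx_*+\RR_+\vv$, although the origin of this ray is unknown. To achieve this, we move each extrapolated point $\vz_k$ in the direction $\vv$ by a distance $\lambda_k$ that is much larger than its error. Collinear points would make the system~\eqref{eq:sys} singular, so we add a smaller transversal displacement $\epsilon_k$ whose direction changes cyclically.

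Put
\[
\nu=\frac2\gamma,\qquad\theta=\frac1{\nu+2}=\frac{\gamma}{2+2\gamma},
\]
and let $\rho>1$ be the positive root of
\begin{equation}\label{eq:rho}
\rho^{n+1}=\rho^n+\theta .
\end{equation}
In the strongly semismooth case $\nu=2$ and $\theta=1/4$. Given $\omega\in(0,1)$, set $w_0=\dots=w_{n-2}=\omega^2$ and
\begin{equation}\label{eq:sched}
w_{k+1}=\pi_kw_k,\qquad\pi_k=\big(w_{(k-n)_+}/\omega\big)^\theta\qquad(k\ge n-2).
\end{equation}
The two displacements are $\lambda_k=w_k^\nu$ and $\epsilon_k=\lambda_kw_k$. This choice balances the two terms in Eq.~\eqref{eq:reg}, since $\epsilon_k^2/\lambda_k=\lambda_k^{1+\gamma}=w_k\epsilon_k$.

\begin{algorithm}[ht]
\caption{Ray-guided Anderson Acceleration (\RAA).}\label{alg:raa}
\begin{algorithmic}[1]
\STATE Input: a point $\vz_0$, a unit vector $\vv$, and $\omega\in(0,1)$.
\STATE Choose an orthonormal basis $\vs_0,\dots,\vs_{n-2}$ of $\vv^\perp$ and extend it by $\vs_{k+n-1}=\vs_k$.
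\FOR{$k\ge0$}
\STATE Set $\vx_k=\vz_k+\lambda_k\vv+\epsilon_k\vs_k$ and evaluate $\mF(\vx_k)$.
\STATE If $k<n$, set $\vz_{k+1}=\vz_0$. Otherwise compute $\vz_{k+1}$ from Eqs.~\eqref{eq:aa}--\eqref{eq:sys}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:raa} needs no initial Jacobian approximation. One column of the system~\eqref{eq:sys} changes per step, so updating a QR factorization costs $\cO(n^2)$ operations.

\subsection{$n$-Step Super Quadratic Convergence}

We first collect the properties of the displacements.

\begin{lemma}\label{lem:sched}
For every $\omega\in(0,1)$ the sequence $w_k$ is nonincreasing, and the following hold.
\begin{enumerate}
\item $w_k\le\omega^\theta w_{k-1}$ for $k\ge n-1$, and $\epsilon_n\ge\omega^{2/\theta}$.
\item $\lambda_kw_{k-1}w_{k-n}\le\omega\epsilon_{k+1}$ for $k\ge n$.
\item $\lambda_k\le\omega^{2\rho^{k-n}}$ for $k\ge0$, and $\rho^{-k}\ln(1/\lambda_k)$ has a finite positive limit.
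\end{enumerate}
\end{lemma}

\begin{proof}
By induction, $w_k$ and $\pi_k$ are nonincreasing and $\pi_k\le\omega^\theta$. Also $\epsilon_n=\omega^{(\nu+1)(2+2\theta)}$, and $(\nu+1)(2+2\theta)\le2\nu+4=2/\theta$. This proves the first claim. For $k\ge n$ we have $w_{k-n}=\omega\pi_k^{\nu+2}$, so
\[
\lambda_kw_{k-1}w_{k-n}=\frac{\epsilon_k}{\pi_{k-1}}\,\omega\pi_k^{\nu+2}\le\omega\epsilon_k\pi_k^{\nu+1}=\omega\epsilon_{k+1}.
\]
Finally write $w_k=\omega^{1+\beta_k}$. Then $\beta_k\ge1$, and $\beta_{k+1}=\beta_k+\theta\beta_{k-n}$ for $k\ge n$. Induction and Eq.~\eqref{eq:rho} give $\beta_k\ge\rho^{k-n}$. The companion matrix of this recurrence is nonnegative and primitive. By the Perron--Frobenius theorem, $\beta_k/\rho^k$ has a finite positive limit.
\end{proof}

The next lemma explains why no restart is needed. The residuals become almost parallel, yet the newest one has the dominant coefficient in every linear relation among them.

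\begin{lemma}\label{lem:coef}
Let $\omega^\theta\le1/16$ and $k\ge n$. For $k-n\le i\le k$ suppose that
\[
\vf_i=\lambda_i\vv+\epsilon_i(\vs_i+\bm\zeta_i),\qquad\norm{\bm\zeta_i}\le\frac1{4\sqrt n}.
\]
If $\sum_{i=k-n}^k\alpha_i\vf_i=\bm0$, then
\begin{equation}\label{eq:coef}
\sum_{i=k-n}^k|\alpha_i|\epsilon_i\le8\lambda_kw_{k-1}|\alpha_k|,\qquad
\sum_{i=k-n}^{k-1}|\alpha_i|\le\frac{|\alpha_k|}{32}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\mu_i=\alpha_i\epsilon_i$ and $S=\sum_i|\mu_i|$. The relation becomes
\begin{equation}\label{eq:rel}
\sum_{i=k-n}^k\mu_i\big(w_i^{-1}\vv+\vs_i+\bm\zeta_i\big)=\bm0 .
\end{equation}
Projecting onto $\vv^\perp$ gives $\norm{\sum_i\mu_i\vs_i}\le S/(4\sqrt n)$. The vectors $\vs_{k-n},\dots,\vs_{k-2}$ form an orthonormal basis of $\vv^\perp$, and $\vs_{k-1},\vs_k$ are members of it. In this basis, the $\ell_1$-norm of $\sum_i\mu_i\vs_i$ is at most $S/4$ and at least $S-2|\mu_{k-1}|-2|\mu_k|$. Hence
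\begin{equation}\label{eq:S}
S\le\tfrac83\big(|\mu_{k-1}|+|\mu_k|\big).
\end{equation}
Next take the inner product of Eq.~\eqref{eq:rel} with $w_{k-1}\vv$. By Lemma~\ref{lem:sched},
\[
|\mu_{k-1}|\le\frac{w_{k-1}}{w_k}|\mu_k|+\Big(\frac{w_{k-1}}{w_{k-2}}+w_{k-1}\Big)S\le\frac{w_{k-1}}{w_k}|\mu_k|+\frac S8 .
\]
Substituting into Eq.~\eqref{eq:S} and using $w_{k-1}\ge w_k$, we get $S\le8(w_{k-1}/w_k)|\mu_k|$. This is the first bound. The second follows from
\[
\sum_{i<k}|\alpha_i|\le\frac S{\epsilon_{k-1}}\le8\frac{\lambda_k}{\lambda_{k-1}}|\alpha_k|\le8\cdot16^{-\nu}|\alpha_k|
\]
and $\nu\ge2$.
\end{proof}

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass:semi} hold and let $\vv$ be $K$-regular (Proposition~\ref{prop:reg} provides such vectors under Assumption~\ref{ass:tame}). Suppose that
\begin{equation}\label{eq:init}
\omega\le\min\Big\{16^{-1/\theta},\ \frac1{200K\sqrt n}\Big\},\qquad\norm{\vz_0-\vx_*}\le\omega^{1+2/\theta}.
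\end{equation}
Then Algorithm~\ref{alg:raa} has the following properties.
\begin{enumerate}
\item Every system~\eqref{eq:sys} is nonsingular, and its solution satisfies $\sum_i|\alpha_i|\le33/31$.
\item For all $k\ge0$,
\begin{equation}\label{eq:rate}
\lambda_k/2\le r_k\le2\lambda_k\le2\omega^{2\rho^{k-n}} .
\end{equation}
\item The iterates converge with order $\rho$, and $r_{k+n+1}/r_k^P\to0$ for every $P<\rho^{n+1}$.
\item If $\theta(n+1)\ge2\ln2$, the convergence is $n$-step super quadratic. For $\gamma=1$ this holds for all $n\ge5$. If $\theta(n+1)\ge e$, then
\begin{equation}\label{eq:big}
\rho^{n+1}\ge\frac{\theta(n+1)}{\ln(\theta(n+1))}.
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
We prove by induction that
\begin{equation}\label{eq:ind}
\norm{\vz_i-\vx_*}\le\frac{\epsilon_i}{8\sqrt n}.
\end{equation}
For $i\le n$ this follows from Eq.~\eqref{eq:init} and $\epsilon_i\ge\epsilon_n\ge\omega^{2/\theta}$.

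Assume Eq.~\eqref{eq:ind} for all $i\le k$, where $k\ge n$. Then $\vx_i-\vx_*=\lambda_i\vv+\vh_i$, where $\vh_i=\epsilon_i\vs_i+\vz_i-\vx_*$ has norm at most $\frac98\epsilon_i$. Since $\lambda_i\le w_i\le\omega\le1/(200K)$, Eq.~\eqref{eq:reg} applies and gives
\begin{equation}\label{eq:xi}
\vf_i:=\mA^{-1}\mF(\vx_i)=\vx_i-\vx_*+\bm\xi_i,\qquad\norm{\bm\xi_i}\le3Kw_i\epsilon_i\le\frac{\epsilon_i}{8\sqrt n}.
\end{equation}
Thus Lemma~\ref{lem:coef} applies with $\bm\zeta_i=(\vz_i-\vx_*+\bm\xi_i)/\epsilon_i$.

By the second bound in Eq.~\eqref{eq:coef}, a relation $\sum_i\alpha_i\vf_i=\bm0$ with $\sum_i\alpha_i=0$ is trivial. So the system~\eqref{eq:sys} is nonsingular. The same bound shows that its solution has $|\alpha_k|\le32/31$ and $\sum_i|\alpha_i|\le33/31$. By Eq.~\eqref{eq:xi},
\[
\vz_{k+1}-\vx_*=\sum_i\alpha_i(\vx_i-\vx_*)=-\sum_i\alpha_i\bm\xi_i .
\]
The first bound in Eq.~\eqref{eq:coef} and Lemma~\ref{lem:sched} now give
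\[
\norm{\vz_{k+1}-\vx_*}\le3Kw_{k-n}\sum_i|\alpha_i|\epsilon_i\le25K\lambda_kw_{k-1}w_{k-n}\le25K\omega\epsilon_{k+1}\le\frac{\epsilon_{k+1}}{8\sqrt n}.
\]
This completes the induction and proves the first claim.

We have $|r_k-\lambda_k|\le\norm{\vh_k}\le\lambda_k/2$. The second and third claims therefore follow from Lemma~\ref{lem:sched}.

For the last claim put $Q=\rho^{n+1}$. Eq.~\eqref{eq:rho} gives $\theta=Q(1-1/\rho)<Q\ln\rho$, that is, $Q\ln Q>\theta(n+1)$. This forces $Q>2$ when $\theta(n+1)\ge2\ln2$, and it forces Eq.~\eqref{eq:big} when $\theta(n+1)\ge e$.
\end{proof}

\begin{remark}\label{rmk:count}
For fixed $\gamma$, Eq.~\eqref{eq:big} gives $n\ln\rho\ge\ln n-\ln\ln n-\cO(1)$. Accuracy $\varepsilon$ is therefore reached after at most
\begin{equation}\label{eq:count}
(1+o(1))\,\frac n{\ln n}\,\ln\ln\frac1\varepsilon+C
\end{equation}
evaluations. Here $o(1)$ refers to $n\to\infty$, and $C$ does not depend on $\varepsilon$. The leading term equals that of the secant method on a smooth equation with iterates in general position.
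\end{remark}

\begin{remark}
Boundedness of the coefficients, which is a hypothesis in the analysis of Toth and Kelley \cite{toth}, is a conclusion here. The theorem also has clear limits. The displacements prescribe the rate, so the method does not speed up on easy problems. For fixed $\gamma$, the largest radius allowed by Eq.~\eqref{eq:init} is inverse polynomial in $n$ and $K$, but it is very small. We make no claim about finite precision.
\end{remark}

\subsection{Global Convergence for Nonexpansive Maps}

Theorem~\ref{thm:main} needs a suitable ray and a close starting point. For a nonexpansive map, Algorithm~\ref{alg:global} finds a successful run by trial. It is deterministic and uses no problem constant other than $\gamma$.

\begin{algorithm}[ht]
\caption{Safeguarded \RAA.}\label{alg:global}
\begin{algorithmic}[1]
\STATE Input: any point $\vu_0$, and a sequence $\vv_0,\vv_1,\dots$ that is dense in the unit sphere.
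\FOR{$j\ge0$}
\STATE Stop if $\mF(\vu_j)=\bm0$. Otherwise set $\omega_j=\min\{1/2,\norm{\mF(\vu_j)}^{1/(2+2/\theta)}\}$.
\STATE Run Algorithm~\ref{alg:raa} with input $(\vu_j,\vv_j,\omega_j)$. Abort the run as soon as $\norm{\mF(\vx_k)}>4\lambda_k$ or the system~\eqref{eq:sys} is singular.
\STATE Set $\vu_{j+1}=\vu_j-\mF(\vu_j)/2$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:global}
Let $\mF=\mI-\mG$ with $\mG$ nonexpansive on $\RR^n$. Let Assumption~\ref{ass:semi} hold with $\mH$ semialgebraic, and suppose that for some $\kappa,R>0$,
\begin{equation}\label{eq:eb}
\norm{\vx-\vx_*}\le\kappa\norm{\mF(\vx)}\qquad\text{whenever }\norm{\vx-\vx_*}\le R .
\end{equation}
Then Algorithm~\ref{alg:global} aborts only finitely many runs. Either it stops at $\vx_*$, or its last run converges to $\vx_*$ with R-order at least $\rho$ per evaluation.
\end{thm}

\begin{proof}
We first show that $\mH$ is onto. The map $\mI-\mH$ is nonexpansive, and Eq.~\eqref{eq:eb} gives $\norm{\vy}\le\kappa\norm{\mH(\vy)}$. For any $\vb$ and $t>0$, the contraction $\vy\mapsto(\vb+\vy-\mH(\vy))/(1+t)$ has a fixed point $\vy_t$. It satisfies $\mH(\vy_t)+t\vy_t=\vb$, so $\norm{\vy_t}\le\kappa(\norm{\vb}+t\norm{\vy_t})$. Hence $\vy_t$ stays bounded as $t\downarrow0$, and any limit point solves $\mH(\vy)=\vb$. By Proposition~\ref{prop:reg}, there is a $K$ such that infinitely many $\vv_j$ are $K$-regular.

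The fixed point set of $\mG$ is convex, so it equals $\{\vx_*\}$ by Eq.~\eqref{eq:eb}. Suppose that infinitely many runs are aborted. Then $\vu_j\to\vx_*$ by Lemma~\ref{lem:ne}, and $\omega_j\to0$. For large $j$,
\[
\norm{\vu_j-\vx_*}\le\kappa\omega_j^{2+2/\theta}\le\omega_j^{1+2/\theta}.
\]
So Theorem~\ref{thm:main} applies to some run. In that run every system is nonsingular and $\norm{\mF(\vx_k)}\le2r_k\le4\lambda_k$. It is never aborted, which is a contradiction.

In any run that is never aborted, $\norm{\mF(\vx_k)}\le4\lambda_k\to0$. It remains to see that Eq.~\eqref{eq:eb} eventually applies. Nonexpansiveness implies that $\mF$ is monotone and that $\langle\mF(\vx),\vx-\vx_*\rangle\ge\frac12\norm{\mF(\vx)}^2$. For a unit vector $\vy$ and $t\ge R$, it follows that
\[
\norm{\mF(\vx_*+t\vy)}\ge\langle\mF(\vx_*+R\vy),\vy\rangle\ge\frac{\norm{\mF(\vx_*+R\vy)}^2}{2R}\ge\frac R{2\kappa^2}.
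\]
Thus $r_k<R$ for large $k$, and then $r_k\le4\kappa\lambda_k$. Lemma~\ref{lem:sched} gives the rate.
\end{proof}

Eq.~\eqref{eq:eb} holds for every contraction. In general it allows $\partial\mF(\vx_*)$ to contain singular matrices, in which case the classical semismooth Newton theorem \cite{qisun} does not apply.

\subsection{Doubly Exponential Convergence at Degenerate Solutions}

Without Eq.~\eqref{eq:eb} there may be no regular direction. We then replace the ray by a curve of regularized solutions. Let $\mG$ be nonexpansive with a fixed point, and define $\mT_t(\vx)=\vx+\mF(\vx)/t$ for $t>0$. Since $\mF$ is monotone and $2$-Lipschitz,
\begin{equation}\label{eq:T}
\norm{\vx-\vx'}\le\norm{\mT_t(\vx)-\mT_t(\vx')}\le\frac3t\norm{\vx-\vx'}\qquad(0<t\le1).
\end{equation}
The equation $\mT_t(\vx)=\va$ has a unique solution $\mX_t(\va)$, namely the fixed point of the contraction
\begin{equation}\label{eq:halpern}
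\vx\mapsto\frac{t\va+\mG(\vx)}{1+t}.
\end{equation}
As $t\downarrow0$, this solution tends to the projection $\mX_0(\va)$ of $\va$ onto the fixed point set (Lemma~\ref{lem:ne}).

Each evaluation of $\mF$ gives an exact sample $\mX_t(\mT_t(\vx))=\vx$ of the inverse map. For subanalytic $\mG$, this inverse is analytic in $(t^{1/p},\va)$ up to $t=0$, for a suitable integer $p$ and a suitable ball of points $\va$. Algorithm~\ref{alg:deg} uses a secant matrix to compute several points of the curve accurately, and then extrapolates along it.

\begin{algorithm}[ht]
\caption{Secant extrapolation along a regularization path.}\label{alg:deg}
\begin{algorithmic}[1]
\STATE Input: an integer $q\ge2$, and a list $(\va_j,p_j)_{j\ge1}$ in which every element of $\mathbb Q^n\times\{1,2,\dots\}$ occurs infinitely often.
\FOR{$j\ge1$}
\STATE Set $\va=\va_j$, $p=p_j$, $N=3pq$, $\tau=2^{-j}$ and $t=\tau^p$.
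\STATE Iterate the map~\eqref{eq:halpern} until $\norm{\mT_t(\vx)-\va}\le t^3$.
\LOOP
\STATE Form the matrix $\mY$ with columns $\mT_t(\vx+t^3\ve_i)-\mT_t(\vx)$, $i=1,\dots,n$.
\STATE If $\norm{\mT_t(\vx)-\va}>3t^2$ or $\mY$ is singular, abort this run and go to the next $j$.
\STATE For $l=0,\dots,N$, put $\tau_l=\tau+lt^3$. Starting from $\vy=\vx$, perform $3N$ steps of $\vy\leftarrow\vy-t^3\mY^{-1}(\mT_{\tau_l^p}(\vy)-\va)$, and call the result $\vy_l$.
\STATE Replace $\vx$ by the value at $\tau^q$ of the polynomial of degree at most $N$ through the points $(\tau_l,\vy_l)$. Set $\tau\leftarrow\tau^q$ and $t\leftarrow t^q$.
\ENDLOOP
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:deg}
Let $\mG:\RR^n\to\RR^n$ be nonexpansive and subanalytic, and let it have a fixed point. Then Algorithm~\ref{alg:deg} aborts only finitely many runs. In its last run, $\vx$ converges to a fixed point of $\mG$ with R-order at least
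\begin{equation}\label{eq:degorder}
q^{1/(n+1+3N(N+1))}>1
\end{equation}
per evaluation, where $N=3pq$ is the value used in that run.
\end{thm}

\begin{proof}
\emph{An analytic inverse.} Each $\mX_t$ is nonexpansive by Eq.~\eqref{eq:T}, and it fixes every fixed point of $\mG$. Together with Lemma~\ref{lem:ne}, this shows that $(t,\vb)\mapsto\mX_t(\vb)$ is bounded and continuous on $[0,1]\times U$ for a closed ball $U$. Its graph is the closure of the bounded subanalytic set defined by $t(\vx-\vb)+\mF(\vx)=\bm0$, $0<t\le1$, $\vb\in U$.

By Lemma~\ref{lem:tame}, there are $p\ge1$, $\bar\tau\in(0,1)$ and a closed ball $U'\subset U$ such that $\bm\Psi(\tau,\vb)=\mX_{\tau^p}(\vb)$ extends analytically to a neighborhood of $[0,\bar\tau]\times U'$. Fix this $p$ and a rational interior point $\va$ of $U'$, and put $\vg(\tau)=\bm\Psi(\tau,\va)$. We claim that, for all sufficiently small $\tau$, one pass of the loop does not abort and preserves the inequality
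\begin{equation}\label{eq:inv}
\norm{\vx-\vg(\tau)}\le t^3 .
\end{equation}
The constants below do not depend on $\tau$.

\emph{The secant steps.} Put $\mD=\mathrm D_\vb\bm\Psi(\tau,\va)$. Suppose that $\vd=\vy-\vg(\tau_l)$ is $\cO(t^3)$, and let $\vu=\mT_{\tau_l^p}(\vy)-\va$. By Eq.~\eqref{eq:T}, $\norm{\vu}\le3\norm{\vd}/t=\cO(t^2)$. So $\va+\vu\in U'$ and $\vy=\bm\Psi(\tau_l,\va+\vu)$. Taylor's formula gives
\begin{equation}\label{eq:key}
\vd=\mD\vu+\cO\big((|\tau_l-\tau|+\norm{\vu})\norm{\vu}\big)=\mD\vu+\cO(t\norm{\vd}).
\end{equation}
Apply this with $l=0$ to $\vx$ and to each $\vx+t^3\ve_i$, and subtract. We obtain $\mD\mY=t^3(\mI+\mE)$ with $\mE=\cO(t)$. Hence $\mY$ is nonsingular and $t^3\mY^{-1}=(\mI+\mE)^{-1}\mD$. The residual test is passed by Eqs.~\eqref{eq:T} and~\eqref{eq:inv}.

By Eq.~\eqref{eq:key}, one secant step changes the error $\vd$ into
\[
\vd-(\mI+\mE)^{-1}\mD\vu=\cO(t\norm{\vd}).
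\]
The initial error $\vx-\vg(\tau_l)$ is $\cO(t^3)$, so $\vy_l-\vg(\tau_l)=\cO(t^{3+3N})$.

\emph{The extrapolation.} For small $\tau$ the nodes lie in $[\tau,2\tau]$, and they are at least $t^3$ apart. The Lagrange basis polynomials at $\tau^q$ are therefore bounded by $(2\tau)^Nt^{-3N}$. The errors in the $\vy_l$ contribute $\cO(\tau^Nt^3)$ to the new point, and the interpolation error of $\vg$ is $\cO(\tau^{N+1})$. For small $\tau$ their sum is at most $\tau^N=(t^q)^3$. This proves the claim.

\emph{Conclusion.} By Eq.~\eqref{eq:T}, the initialization of a run establishes Eq.~\eqref{eq:inv}. The pair $(\va,p)$ occurs with arbitrarily small $\tau$, so only finitely many runs can be aborted.

Now consider the last run, with its own pair $(\va,p)$. At the start of each pass, the residual test and Eq.~\eqref{eq:T} give $\norm{\vx-\mX_t(\va)}\le3t^2$. By Lemma~\ref{lem:tame}, $\norm{\mX_t(\va)-\mX_0(\va)}=\cO(t^c)$ for some $c>0$. Each pass replaces $t$ by $t^q$ and uses at most $n+1+3N(N+1)$ evaluations. This gives Eq.~\eqref{eq:degorder}.
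\end{proof}

\begin{remark}
Theorem~\ref{thm:deg} applies to the Douglas--Rachford map of every semidefinite program that has a primal--dual solution with zero duality gap. It also applies to the proximal gradient map of $\ell_1$-regularized logistic regression with a standard step size. Unlike Theorem~\ref{thm:main}, it rebuilds the secant matrix in every pass. We do not bound $p$, so the order may be very close to one.
\end{remark}

\section{Lower Bounds}

A \emph{query} is either an evaluation of $\mF$ at any point, or a product $\mJ\vs$ or $\mJ^\top\vs$ with the Jacobian at a point that has already been evaluated. A deterministic method chooses each query from its starting point $\vz_0$ and the earlier answers, with unlimited memory and computation. In this section $\vx_k$ is the point of the $k$-th query.

\begin{thm}\label{thm:lower}
Fix a deterministic method, a point $\vz_0$, and $\delta\in(0,1)$. For each of the following statements there are a constant $C$ and a map $\mF$ that satisfy it, such that $\mI-\mF$ is $\delta$-Lipschitz and $\norm{\vz_0-\vx_*}\le\delta$.
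\begin{enumerate}
\item $\mF$ is $C^2$ with bounded second derivative, and $r_k\ge\exp(-C(n+1)^{k/n})$ for all $k$.
\item $\mF$ is $C^1$ away from $\vx_*$ and strongly semismooth at $\vx_*$, and $r_k\ge\exp(-C2^{k/n})$ for all $k$.
\end{enumerate}
\end{thm}

\begin{proof}
We maintain a provisional map $\mF$, initially $\vx-\vz_0$. After each query is announced, we move the root without changing any earlier answer, and then answer with the new map. Let $a_k=\delta'2^{-k}$, where $\delta'>0$ is sufficiently small in terms of $\delta$ and $n$. Fix a smooth function $\chi_0:\RR^n\to[0,1]$ that equals $1$ on the ball of radius $1/2$ and is positive exactly on the open unit ball.

\paragraph{The common scheme.}
Group the queries into stages of length $n$. Each stage has a closed ball of radius $R$, centered at the root $\vc$ at the start of the stage, which contains no earlier query point. The first radius is $\delta$. Translate so that $\vc=\bm0$, and put $\chi(\vx)=\chi_0(\vx/R)$. Call a query \emph{inner} if $\chi>0$ at its point, and \emph{outer} otherwise. At outer points both $\chi$ and $\nabla\chi$ vanish. All queries from earlier stages are outer.

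During the stage we maintain the root $\vd$, a margin $m$, and a finite union $\cS$ of affine subspaces such that $\dist(\vd,\cS)\ge m$. The set $\cS$ is empty until the first inner query, which must be an evaluation. It contains every query point in the half ball $\norm{\vx}\le R/2$. It consists of one affine subspace $\cA$ and, in the second case, some lines.

The $k$-th query enlarges $\cA,\cS$ to $\cA^+,\cS^+$, and we move the root to $\vd^+=\vd+\vD$. The first inner query makes $\cA$ a point. Each further inner evaluation or product $\mJ\vs$ raises $\dim\cA$ by at most one. Each earlier inner product $\mJ^\top\vs$ imposes one homogeneous linear equation on $\vD$. These equations define a subspace $\cW$. Since a stage has $n$ queries,
\[
\dim\cW>\dim\cA^+,\qquad\dim\cW\ge2 .
\]
So Lemma~\ref{lem:avoid} applies to $\cW$ and $\cS^+$.

In both cases below, the stage ends with $\norm{\vd}\le R/4$ and $m\le R/4$. The next ball has center $\vd$ and radius $m/2$. It lies in the current half ball and contains no query point. The balls shrink to a point $\vx_*$. If $R_j$ is the radius after $j$ stages, it follows that
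\begin{equation}\label{eq:far}
r_k\ge R_j/2\qquad\text{for all }k\le jn .
\end{equation}

\paragraph{The smooth case.}
We keep $\mF(\vx)=\mL(\vx-\vd)$ on the half ball, with $\norm{\mL}\le2$. Start each stage with $m=R$. Let $\cS=\cA$ be the smallest affine subspace that contains the inner points and is parallel to the vectors $\vs$ of the inner products $\mJ\vs$. An inner product $\mJ^\top\vs$ imposes $\vs^\top\mL\vD=0$. By Lemma~\ref{lem:avoid}, we can choose $\vD\in\cW$ with $\norm{\vD}\le a_kRm$ and new margin $m^+=a_kRm/2$.

Since $\dist(\vd^+,\cA)\ge m/2$, there is an affine function $\varphi$ with $\varphi=0$ on $\cA$, $\varphi(\vd^+)=1$ and $\norm{\nabla\varphi}\le2/m$. Take $\varphi=1$ if $\cA$ is empty. Set
\[
\mF^+(\vx)=\mF(\vx)-\chi(\vx)\varphi(\vx)\mL\vD .
\]
This map is affine on the half ball and vanishes at $\vd^+$. At an earlier inner point, the value is unchanged and the Jacobian changes by $-\chi\mL\vD\nabla\varphi^\top$. So all earlier answers are preserved.

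On the ball we have $|\varphi|\le5R/m$. The added term and its first two derivatives are therefore $\cO(a_k)$. Hence the maps converge in $C^2$ to a map with root $\vx_*$, and $\mI-\mF$ stays $\delta$-Lipschitz for small $\delta'$. Finally,
\[
\ln(1/R_{j+1})=(n+1)\ln(1/R_j)+\cO(j+1),
\]
so $\ln(1/R_j)=\cO((n+1)^j)$. Eq.~\eqref{eq:far} proves the first statement.

\paragraph{The semismooth case.}
We keep $\mF=\mH\circ\bm\Phi$, where $\mH$ is positively homogeneous and $C^1$ away from the origin. Initially $\mH=\mI$. During a stage, $\bm\Phi=\bar{\bm\Phi}-\chi\vd$, where $\bar{\bm\Phi}$ is the map at the start of the stage and $\bar{\bm\Phi}(\vx)=\vx$ on the ball. Start each stage with $m=R^2$. Every move will satisfy $\norm{\vD}\le a_kR^2$, so it changes $\bm\Phi$ by $\cO(a_k)$ in the $C^2$ norm. In particular $\bm\Phi$ stays injective.

The answer to an outer query at $\vx$ is determined by $\mH$ and $\mathrm D\mH$ at the nonzero vector $\bar{\bm\Phi}(\vx)$. Call this vector \emph{frozen}. On the open ball, homogeneity gives
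\[
\mF(\vx)=\chi(\vx)\vf(\mP(\vx)),\qquad\mP(\vx)=\vx/\chi(\vx),\qquad\vf(\vp)=\mH(\vp-\vd).
\]
With $\vp_i=\mP(\vx_i)$, the inner answers are therefore determined by
\begin{equation}\label{eq:data}
\vf(\vp_i),\qquad\mathrm D\vf(\vp_i)\,\mathrm D\mP(\vx_i)\vs\ \text{ for a product }\mJ\vs,\qquad\vs^\top\mathrm D\vf(\vp_i)\ \text{ for a product }\mJ^\top\vs .
\end{equation}

Let $\cA$ be the smallest affine subspace that contains the $\vp_i$ and is parallel to these vectors $\mathrm D\mP(\vx_i)\vs$. Let $\cS$ consist of $\cA$ and all lines $\vp_i+\RR\vy$ with $\vy$ frozen. An inner product $\mJ^\top\vs$ imposes $\vs^\top\mathrm D\vf(\vp_i)\vD=0$. The set $\cS^+$ is a union of at most $1+nk$ affine subspaces. So we can choose $\vD\in\cW$ with $\norm{\vD}\le a_km$ and new margin $m^+=2^{-1-nk}a_km$.

We hide this move by changing $\mH$. If there is no earlier inner query, put $\psi=0$. Otherwise, since $\dist(\vd^+,\cS)\ge m/2$, there is a vector $\vl$ with $\norm{\vl}\le2/m$ and $\vl^\top(\vp-\vd^+)=1$ for all $\vp\in\cA$. There is also a closed cone $\cC$, containing the earlier frozen vectors in its interior, such that $\dist(\vp_i-\vd^+,\cC)\ge m/4$ for all earlier $\vp_i$. The function
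\[
\psi_0(\vy)=\Big(\min\Big\{\vl^\top\vy,\ \frac8m\dist(\vy,\cC)\Big\}\Big)_+
\]
is positively homogeneous and $8/m$-Lipschitz. It vanishes near those frozen vectors and equals $\vl^\top\vy$ near each $\vp_i-\vd^+$.

Average $\psi_0$ smoothly over rotations close to the identity. Then restore $\psi_0$ near these finitely many rays, using a fixed smooth partition of unity on the sphere. The averages are $8/m$-Lipschitz and converge uniformly to $\psi_0$ on the sphere. So we obtain a positively homogeneous function $\psi$ that is $9/m$-Lipschitz, is $C^1$ away from the origin, and agrees with $\psi_0$ near those rays. Set
\[
\bm\Theta_k(\vy)=\vy+\psi(\vy)\vD,\qquad\mH^+=\mH\circ\bm\Theta_k .
\]
Near the earlier frozen vectors, $\mH^+=\mH$. Near an earlier $\vp_i$,
\[
\vf^+(\vp)=\mH^+(\vp-\vd^+)=\vf\big(\vp+\vD\,\vl^\top(\vp-\vp_i)\big).
\]
Thus $\vf^+(\vp_i)=\vf(\vp_i)$ and $\mathrm D\vf^+(\vp_i)=\mathrm D\vf(\vp_i)(\mI+\vD\vl^\top)$. By the choice of $\vl$ and $\cW$, all the data in Eq.~\eqref{eq:data} are preserved.

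It remains to pass to the limit. The maps $\bm\Phi$ converge in $C^2$, and the limit vanishes at $\vx_*$. Each $\bm\Theta_k-\mI$ is $9a_k$-Lipschitz. Hence $\mH_k=\bm\Theta_1\circ\dots\circ\bm\Theta_k$ converges locally uniformly to a positively homogeneous map $\mH$. Moreover $\mH=\mH_k\circ\bm\Xi_k$, where $\bm\Xi_k-\mI$ is $\cO(a_k)$-Lipschitz. In particular, $\mI-\mF$ is $\delta$-Lipschitz for small $\delta'$.

Fix $\vy\ne\bm0$. For each $k$, the difference between $\mH$ and the linear map $\mathrm D\mH_k(\bm\Xi_k(\vy))$ is $\cO(a_k)$-Lipschitz on some neighborhood of $\vy$. These linear maps therefore converge, and $\mH$ is strictly differentiable at $\vy$ with their limit as its derivative. So $\mH$ is $C^1$ away from the origin. If $\vy$ is frozen, then for large $k$ we have $\bm\Xi_k(\vy)=\vy$, and $\mH_k(\vy)$ and $\mathrm D\mH_k(\vy)$ no longer change. Thus the limit map reproduces every answer.

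Euler's identity $\mathrm D\mH(\vy)\vy=\mH(\vy)$ gives, for $\vx\ne\vx_*$,
\[
\mF(\vx)-\mathrm D\mF(\vx)(\vx-\vx_*)=\mathrm D\mH(\bm\Phi(\vx))\big[\bm\Phi(\vx)-\mathrm D\bm\Phi(\vx)(\vx-\vx_*)\big]=\cO(\norm{\vx-\vx_*}^2).
\]
So $\mF$ is strongly semismooth at $\vx_*$. Finally, $\ln(1/R_{j+1})=2\ln(1/R_j)+\cO(j+1)$, which gives $\ln(1/R_j)=\cO(2^j)$. Eq.~\eqref{eq:far} proves the second statement.
\end{proof}

\begin{remark}
The map in the first statement satisfies all hypotheses of Theorem~\ref{thm:global}. On it, the method makes at least $\frac n{\ln(n+1)}\ln\ln(1/\varepsilon)-\cO(1)$ queries before it queries a point within $\varepsilon$ of $\vx_*$. The leading term of Eq.~\eqref{eq:count} is therefore optimal among deterministic methods.

The map in the second statement satisfies all those hypotheses except semialgebraicity of $\mH$. It forces $n\log_2\ln(1/\varepsilon)-\cO(1)$ queries. Near the solution, the semismooth Newton method needs at most $(n+1)\log_2\ln(1/\varepsilon)+\cO(1)$. Hence strong semismoothness alone does not permit the logarithmic gain over Newton's method.
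\end{remark}

\section{Conclusion}

The fast rate of restart-free Anderson acceleration does not require a Jacobian at the solution. It requires one direction near which the directional derivative is smooth with a nonsingular Jacobian, and iterates that approach from that direction. For nondegenerate tame equations that are semismooth of a fixed positive order, \RAA\ achieves this locally with one function value per step. Its efficiency is asymptotically optimal among deterministic methods. For subanalytic nonexpansive maps, an order above one remains attainable whenever a fixed point exists.

Three questions are left open: the exact optimal order for fixed $n$, lower bounds for randomized methods, and an adaptive choice of the displacements that is effective in finite precision.

\appendix

\section{Useful Lemmas}

\begin{lemma}\label{lem:tame}
The following facts hold, where balls have positive radius.
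\begin{enumerate}
\item A semialgebraic map on $\RR^n$ is $C^2$ outside a closed semialgebraic set of dimension less than $n$ \cite{bcr}.
\item (Puiseux's theorem with parameters \cite{pawlucki}.) Let $U$ be a closed ball, and let $\vf:[0,1]\times U\to\RR^n$ be continuous and subanalytic. There are an integer $p\ge1$, a number $\bar\tau\in(0,1)$ and a closed ball $U'\subset U$ such that $(\tau,\vb)\mapsto\vf(\tau^p,\vb)$ extends from $[0,\bar\tau]\times U'$ to an analytic map on a neighborhood of that set.
\item If $\vf:[0,1]\to\RR^n$ is continuous and subanalytic, then $\norm{\vf(t)-\vf(0)}=\cO(t^c)$ for some $c>0$ \cite{bm}.
\end{enumerate}
\end{lemma}

\begin{lemma}[Krasnosel'ski\u\i--Mann and Browder; see \cite{bc,browder}]\label{lem:ne}
Let $\mG:\RR^n\to\RR^n$ be nonexpansive with a fixed point. Its fixed point set is closed and convex, and the iteration $\vu_{j+1}=(\vu_j+\mG(\vu_j))/2$ converges to a point of that set. As $t\downarrow0$, the fixed point of the map~\eqref{eq:halpern} converges to the projection of $\va$ onto that set.
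\end{lemma}

\begin{lemma}\label{lem:avoid}
Let $\cW$ be a subspace, and let $\cS$ be a union of at most $N$ affine subspaces, each of dimension less than $\dim\cW$. For every $\vd$ and $r>0$ there is $\vD\in\cW$ with $\norm{\vD}\le r$ and $\dist(\vd+\vD,\cS)\ge2^{-N}r$.
\end{lemma}

\begin{proof}
Orthogonal projection onto $\vd+\cW$ does not increase distances, and it maps each of the affine subspaces into a hyperplane of $\vd+\cW$. An open ball contains an open ball of half the radius that misses a given hyperplane. Start from the ball of radius $r$ about $\vd$ in $\vd+\cW$, apply this fact at most $N$ times, and take the final center.
\end{proof}

\end{document}
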